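# A SCHWARZKOPF MULTIPLIER RULE FOR LIPSCHITZ MIXED CONSTRAINTS, WITH THE SHARP NUMBER OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schwarzkopf multiplier rule treats mixed constraints by convexity and covering, without a rank condition. Its extension by Clarke, Ledyaev and de Pinho requires the constraint function to be strictly differentiable in the state along the optimal process. We determine what happens when that function is only Lipschitz in the state. Under their remaining hypotheses, the adjoint inclusion holds as a mixture over $n$ summable multipliers, where $n$ is the state dimension, and each multiplier satisfies the extended Weierstrass condition. For every $n\ge2$, an example with measurable time dependence shows that $n-1$ multipliers do not suffice. Strict differentiability can therefore be deleted from their theorem exactly when $n=1$. Our rule also holds under a tangential covering condition for arbitrary closed constraint sets, and it produces multipliers in the limiting normal cone. Convexity is needed only piecewise, the extended Weierstrass condition then holding on the piece that contains the optimal control.

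**Key words.** optimal control, mixed constraints, multiplier rule, covering condition, nonsmooth analysis

**AMS subject classifications.** 49K15, 49K21, 49J52

## 1. Introduction.

When the state and the control of a system are linked by a constraint $\theta_t(x(t),u(t))\in\Phi_t$, one would like a maximum principle in which the constraint is represented by a summable multiplier. Most results of this kind assume a rank condition or a related constraint qualification; a general treatment is given by Clarke and de Pinho [7]. Schwarzkopf [16, 17] found another route for relaxed problems: it is enough that the values of $\theta$ cover a ball as the control varies. This approach was pursued in [9].

The closest predecessor of this article is the theorem of Clarke, Ledyaev and de Pinho [6, Theorem 3.1]. It allows arbitrary closed sets $\Phi_t$ and dynamics $f$ that are Lipschitz in $x$. It assumes convexity of the sets $(f_t,\theta_t)(x,U_t)$ and a uniform covering condition. It yields one multiplier, in the generalized normal cone to $\Phi_t$, that serves in both the adjoint inclusion and an extended Weierstrass condition. Unlike $f$, however, $\theta$ must be strictly differentiable in $x$ along the optimal process.

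Nonsmooth mixed constraints have been treated in other settings. Devdariani and Ledyaev [10] obtained conditions of Hamiltonian type for implicit systems under convexity and covering. A weak maximum principle appears in [8]. Li and Ye [13], working under qualifications of calmness and pseudo-Lipschitz type, obtained an explicit multiplier for nonsmooth inequalities, with partial results for other constraints. To our knowledge it has not been decided whether the rule of [6] holds for Lipschitz $\theta$.

We show that it does not, and we find its replacement. Under the other hypotheses of [6], the adjoint inclusion holds as a convex combination of $n$ inclusions, each with its own multiplier, where $n$ is the dimension of the state (Theorem 3.1). With data measurable in $t$, as in [6], the number $n$ cannot be lowered, even for linear dynamics and equality constraints (Theorem 3.4). The multipliers merge into one when $\theta$ is strictly differentiable, so Theorems 3.1 and 3.2 of [6] are special cases.

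Our theorem also goes beyond [6] for smooth data.

- The multipliers are convex combinations of *limiting* normals, each of which satisfies the extended Weierstrass condition.
- Covering is needed only modulo tangents to $\Phi_t$, uniformly near the optimal constraint value. A tangential condition was suggested in [6], and a version was established there for convex cones. We treat all closed sets.
- The control set may be partitioned into pieces, with convexity assumed on each piece separately. The extended Weierstrass condition holds on the optimal piece, and the ordinary one holds at all admissible controls that satisfy a pointwise qualification.
- Bounds on the Lipschitz constants are needed along only finitely many control functions.

From [6] we borrow the device of mixing finitely many controls and then passing to a limit. We apply it to Clarke's theorem on differential inclusions [5], carrying the weights by auxiliary velocities in the manner of [5, 7]. Weierstrass conditions restricted to regular controls or velocities occur in [1, 12]. For complementarity constraints, Guo and Ye [11] used the Weierstrass condition to obtain a second, sharper set of multipliers.

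We write $N^P,N^L,N^C$ for the proximal, limiting and generalized normal cones, $T^B$ for the Bouligand tangent cone, and $\partial_L,\partial_C$ for the limiting subdifferential and the generalized gradient; see [4, 15]. Balls $B(x,r)$ are closed, $d(\cdot,S)$ is the Euclidean distance to $S$, and $|c|_1=\sum_i|c_i|$. The product of the Lebesgue and Borel $\sigma$-fields is $\mathcal L\times\mathcal B$.

## 2. Preliminaries.

Consider the following problem over arcs (absolutely continuous functions):

$$(P)\qquad \text{minimize }\ell(x(a),x(b))\quad\text{subject to}\quad x'(t)\in F_t(x(t))\ \text{a.e.},\quad (x(a),x(b))\in E.$$

Here $\ell$ is locally Lipschitz, $E$ is closed, and $F$ is an $\mathcal L\times\mathcal B$ measurable multifunction, possibly with empty values. The graph $G_t$ of $F_t$ is closed for each $t$.

**THEOREM 2.1 (Clarke).** *Let $x_*$ solve $(P)$ relative to the arcs with $\|x-x_*\|_\infty\le\epsilon$ and $\|x'-x_*'\|_{L^1}\le\epsilon$. Suppose that there are a summable function $R\ge1$ and a constant $C>0$ such that, for almost every $t$ and all $x,\tilde x\in B(x_*(t),\epsilon)$,*

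$$F_t(x)\cap B(x_*'(t),R(t))\subset F_t(\tilde x)+B\big(0,CR(t)|x-\tilde x|\big).\tag{2.1}$$

*Then there are an arc $p$ and a number $\lambda_0\ge0$ satisfying* **nontriviality** *and* **transversality**,

$$\lambda_0+\|p\|_\infty=1,\tag{2.2}$$

$$(p(a),-p(b))\in\lambda_0\partial_L\ell(x_*(a),x_*(b))+N^L_E(x_*(a),x_*(b)),\tag{2.3}$$

*and, for almost every $t$, the* **Euler** *and* **Weierstrass** *conditions*

$$p'(t)\in\operatorname{co}\{\omega:(\omega,p(t))\in N^L_{G_t}(x_*(t),x_*'(t))\},$$

$$v\in F_t(x_*(t)),\ |v-x_*'(t)|<R(t)\implies\langle p(t),v-x_*'(t)\rangle\le0.$$

This is a case of [5, Theorem 3.1.1], with the Weierstrass condition on the open ball as in [2] and [13, Theorem 3.1]. The tempered growth hypothesis made there follows from (2.1) on taking $x=x_*(t)$ and reducing $\epsilon$ below $1/(2C)$.

We also use four standard facts.

**(F1)** Let $\Psi$ be Lipschitz near $\bar z$, and let $Z$ be a closed set containing $\Psi(\bar z)$. Suppose that no nonzero $\nu\in N_Z^L(\Psi(\bar z))$ satisfies $0\in\partial_L\langle\nu,\Psi\rangle(\bar z)$. Then every element of $N^L_{\Psi^{-1}(Z)}(\bar z)$ lies in $\partial_L\langle\nu,\Psi\rangle(\bar z)$ for some $\nu\in N^L_Z(\Psi(\bar z))$ [15, Corollary 10.50].

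**(F2)** If a map $w$ is Lipschitz near $x$, its generalized Jacobian $\mathcal A$ at $x$ is nonempty, compact and convex, and $\partial_C\langle\mu,w\rangle(x)=\{A^T\mu:A\in\mathcal A\}$ for every $\mu$ [4, §2.6].

**(F3)** Each point of the convex hull of $S\subset\mathbb R^n$ is a convex combination of $n+1$ points of $S$ (Carathéodory). If $S$ is connected, $n$ points suffice (Fenchel and Bunt) [15, Theorem 2.29].

**(F4)** An $\mathcal L\times\mathcal B$ measurable subset of $[a,b]\times\mathbb R^d$ has a measurable projection on $[a,b]$, and it admits a measurable selection over that projection [3, Theorems III.22 and III.23].

**Covering tuples.** Let $\Sigma$ be the unit simplex in $\mathbb R^{N+1}$, with vertices $e_0,\dots,e_N$. Let $\Phi\subset\mathbb R^\kappa$ be closed, and let $0<\delta\le1$. Given $y_0,\dots,y_N\in\mathbb R^\kappa$, put

$$Y^\delta:=(1-\delta)y_0+\delta\operatorname{co}\{y_0,\dots,y_N\}=\Big\{\sum_ic_iy_i:c\in\Sigma,\ c_0\ge1-\delta\Big\}.$$

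We call $(y_0,\dots,y_N)$ *$\delta$-covering for $\Phi$* if $y_0\in\Phi$ and

$$z\in\Phi,\quad d(z,Y^\delta)<\delta,\quad\lambda\in N^P_\Phi(z)\implies\min_i\langle\lambda,y_i-z\rangle\le-\delta|\lambda|.\tag{2.4}$$

By taking limits, (2.4) then holds for $\lambda\in N^L_\Phi(z)$ as well. The property persists if $\delta$ is reduced or entries are repeated.

If we append points lying within distance $K$ of $y_0$, the longer tuple is $\delta'$-covering with $\delta'=\delta/(1+K)$. Indeed, when $c_0\ge1-\delta'$, transferring the weights of the new points to $y_0$ moves $\sum_i c_iy_i$ by at most $K\delta'$, and $\delta'+K\delta'=\delta$.

The next lemma restores feasibility by the usual decrease argument.

**LEMMA 2.2.** *Let $(y_0,\dots,y_N)$ be $\delta$-covering for $\Phi$. Let $|\tilde y_i-y_i|\le\delta/4$ for all $i$, and set $\phi(c)=\sum_ic_i\tilde y_i$. Suppose that $c\in\Sigma$ satisfies $c_0\ge1-\delta/2$ and $\Delta:=d(\phi(c),\Phi)\le\delta^2/8$. Then there is $\tilde c\in\Sigma$ with $\phi(\tilde c)\in\Phi$ and $|\tilde c-c|_1\le4\Delta/\delta$.*

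*Proof.* Let $(\tilde c,z)$ minimize $|\phi(c')-z'|+(\delta/4)|c'-c|_1$ over $(c',z')\in\Sigma\times\Phi$. The minimum is at most $\Delta$. Hence $|\tilde c-c|_1\le4\Delta/\delta\le\delta/2$. It follows that $\tilde c_0\ge1-\delta$ and $d(z,Y^\delta)\le\Delta+\delta/4<\delta$.

Suppose that $\phi(\tilde c)\ne z$. Since $z$ is a nearest point of $\Phi$ to $\phi(\tilde c)$, the unit vector $\lambda$ in the direction $\phi(\tilde c)-z$ belongs to $N^P_\Phi(z)$. By (2.4), some index $i$ satisfies

$$\langle\lambda,\tilde y_i-\phi(\tilde c)\rangle\le\langle\lambda,\tilde y_i-z\rangle\le-3\delta/4.$$

Along $s\mapsto(\tilde c+s(e_i-\tilde c),z)$, the minimized function therefore has right derivative at most $-3\delta/4+\delta/2<0$ at $s=0$. This contradicts minimality. □

**LEMMA 2.3.** *If $t\mapsto\Phi_t$ is measurable with nonempty closed values, then the set of $(t,y_0,\dots,y_N)$ such that $(y_0,\dots,y_N)$ is $\delta$-covering for $\Phi_t$ is $\mathcal L\times\mathcal B$ measurable.*

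*Proof.* For each $q\in\mathbb Q^\kappa$, choose measurably a nearest point $z_q(t)$ of $\Phi_t$ to $q$. Then $q-z_q(t)\in N^P_{\Phi_t}(z_q(t))$.

Conversely, let $\lambda\in N^P_{\Phi_t}(z)$. For small $s>0$, the point $z$ is the only nearest point to $z+s\lambda$. As $q\to z+s\lambda$, we thus have $(z_q(t),q-z_q(t))\to(z,s\lambda)$. So it suffices to impose (2.4) on the countably many pairs $(z_q(t),q-z_q(t))$. Each of these conditions is measurable, as is the condition $y_0\in\Phi_t$. □

## 3. The main theorem.

We study the problem

$$(Q)\quad\begin{cases}\text{Minimize }\ell(x(a),x(b))\ \text{ subject to}\\ x'(t)=f_t(x(t),u(t)),\quad\theta_t(x(t),u(t))\in\Phi_t,\quad u(t)\in U_t\quad\text{a.e.},\\ (x(a),x(b))\in E,\end{cases}$$

where $x$ is an arc in $\mathbb R^n$, $u$ is measurable with values in $\mathbb R^m$, and $\theta$ takes values in $\mathbb R^\kappa$. Throughout, $(x_*,u_*)$ is a *local minimum*: for some $\epsilon>0$, it is optimal among the admissible processes with $\|x-x_*\|_\infty\le\epsilon$ and $\|x'-x_*'\|_{L^1}\le\epsilon$. We set

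$$\theta_t^*:=\theta_t(x_*(t),u_*(t)),\qquad H_t(x,u,p,\lambda):=\langle p,f_t(x,u)\rangle-\langle\lambda,\theta_t(x,u)\rangle,$$

$$D_t(p,\lambda):=\partial_C\{H_t(\cdot,u_*(t),p,\lambda)\}(x_*(t)).$$

**Hypotheses for Theorem 3.1.**

**[A1]** $E$ is closed and $\ell$ is locally Lipschitz.

**[A2]** For each $x$, $f$ and $\theta$ are $\mathcal L\times\mathcal B$ measurable in $(t,u)$. The graph of $U$ is $\mathcal L\times\mathcal B$ measurable, and $\Phi$ is measurable with closed values.

**[A3]** For almost every $t$ and every $u\in U_t$, the functions $f_t(\cdot,u)$ and $\theta_t(\cdot,u)$ are Lipschitz on $B(x_*(t),\epsilon)$. Their least Lipschitz constants there are denoted $k_t^f(u)$ and $k_t^\theta(u)$.

**[A4]** There is an $\mathcal L\times\mathcal B$ measurable map $\pi$, with values in a Euclidean space, whose *cells*
$$U_t[u]:=\{v\in U_t:\pi_t(v)=\pi_t(u)\}$$
have the following property. For almost every $t$, every $u\in U_t$ and every $x\in B(x_*(t),\epsilon)$, the set $\{(f_t(x,v),\theta_t(x,v)):v\in U_t[u]\}$ is convex.

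When $\pi$ is constant, the only cell is $U_t$, and [A4] is the convexity hypothesis of [6].

A *frame* is a finite tuple $(u_0,\dots,u_N)$ of measurable functions for which there are a summable function $r$ and constants $k\ge1$, $\delta\in(0,1]$ such that, for almost every $t$:

1. the points $u_i(t)$ lie in a single cell of $U_t$;
2. $|f_t(x_*(t),u_i(t))|\le r(t)$, $\ k_t^f(u_i(t))\le r(t)$ and $k_t^\theta(u_i(t))\le k$ for all $i$;
3. the tuple $\big(\theta_t(x_*(t),u_i(t))\big)_{i=0}^N$ is $\delta$-covering for $\Phi_t$.

**[A5]** There is a frame with $u_0=u_*$.

Theorem 3.5 below gives criteria for [A5] in terms of the data. They include both covering conditions used in [6].

Finally, a value $u\in U_t$ is *regular* at $t$ if $z:=\theta_t(x_*(t),u)$ belongs to $\Phi_t$ and, for each nonzero $\lambda\in N^L_{\Phi_t}(z)$, some $v\in U_t[u]$ satisfies $\langle\lambda,\theta_t(x_*(t),v)-z\rangle<0$.

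**THEOREM 3.1.** *Let $(x_*,u_*)$ be a local minimum for $(Q)$ at which* [A1]–[A5] *hold, and let $r,\delta$ belong to the frame in* [A5]*. Then there are an arc $p$ and a number $\lambda_0\ge0$ satisfying* (2.2), (2.3) *and the assertions below. Here $\Lambda_t$ denotes the set of $\lambda\in N^L_{\Phi_t}(\theta^*_t)$ that satisfy the* **extended Weierstrass condition**

$$H_t(x_*(t),u,p(t),\lambda)\le H_t(x_*(t),u_*(t),p(t),\lambda)\qquad\forall\,u\in U_t[u_*(t)].\tag{3.1}$$

(a) *For almost every $t$, the set $\Lambda_t$ is nonempty, compact and contained in $B(0,2r(t)|p(t)|/\delta)$, and*

$$-p'(t)\in\operatorname{co}\bigcup_{\lambda\in\Lambda_t}D_t(p(t),\lambda).\tag{3.2}$$

(b) *There are summable functions $\lambda^1,\dots,\lambda^n$ with $\lambda^j(t)\in\operatorname{co}\Lambda_t$ a.e., and measurable weights $\alpha_j\ge0$ with sum $1$, such that*

$$-p'(t)\in\sum_{j=1}^n\alpha_j(t)\,D_t(p(t),\lambda^j(t))\quad\text{a.e.}\tag{3.3}$$

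*In particular, each $\lambda^j(t)$ lies in $N^C_{\Phi_t}(\theta^*_t)$ and satisfies* (3.1).

(c) *For almost every $t$, every regular $u\in U_t$ satisfies $\langle p(t),f_t(x_*(t),u)\rangle\le\langle p(t),x_*'(t)\rangle$.*

**COROLLARY 3.2.** *In Theorem 3.1, suppose that $n=1$, or that for almost every $t$ the functions $\langle\lambda-\tilde\lambda,\theta_t(\cdot,u_*(t))\rangle$, with $\lambda,\tilde\lambda\in\Lambda_t$, are strictly differentiable at $x_*(t)$. Then there is one summable function $\lambda$ with*

$$\lambda(t)\in\operatorname{co}\Lambda_t,\qquad-p'(t)\in D_t(p(t),\lambda(t))\quad\text{a.e.}$$

*The second alternative holds if, for almost every $t$, either $\theta_t(\cdot,u_*(t))$ is strictly differentiable at $x_*(t)$ or $\Lambda_t$ is a singleton.*

*Proof.* For $n=1$ this is (b). Otherwise put $\lambda=\sum_j\alpha_j\lambda^j$. Each function $\langle\lambda^j-\lambda,\theta_t(\cdot,u_*(t))\rangle$ is strictly differentiable at $x_*(t)$, with gradient $\zeta_j$, say. Hence $D_t(p,\lambda^j)=D_t(p,\lambda)-\zeta_j$. Since $\sum_j\alpha_j\zeta_j=0$ and $D_t(p,\lambda)$ is convex, (3.3) gives the result. □

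We turn to the proof of the theorem, discarding null sets of $t$ without comment. Approximating $x$ by rational points of $B(x_*(t),\epsilon)$ shows that $f$ and $\theta$ are jointly measurable in $(t,x,u)$ for $x$ in that ball and $u\in U_t$. The functions $k^f$ and $k^\theta$ are suprema over pairs of such rational points, so they are measurable on the graph of $U$.

**LEMMA 3.3.** *Assume* [A1]–[A4]*. Let $(u^j_i)_i$, $j=0,\dots,J$, be frames, with $u^0_0=u_*$. Then there are $p,\lambda_0$ satisfying* (2.2) *and* (2.3) *such that, for almost every $t$,*

$$\langle p(t),f_t(x_*(t),u_0^j(t))\rangle\le\langle p(t),x_*'(t)\rangle\qquad(0\le j\le J),\tag{3.4}$$

*and $-p'(t)\in\operatorname{co}\bigcup_\lambda D_t(p(t),\lambda)$. The union is over those $\lambda\in N^L_{\Phi_t}(\theta^*_t)$ for which the inequality in* (3.1) *holds at all the points $u=u_i^0(t)$.*

*Proof.* We may suppose that the frames have the same length $N+1$ and the same $r,k,\delta$. Define

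$$g^j_t(x,c)=\sum_ic_if_t(x,u_i^j(t)),\qquad\phi_t^j(x,c)=\sum_ic_i\theta_t(x,u^j_i(t)),$$

$$R(t)=2r(t)+J+1,\qquad\rho(t)=2R(t)/\delta.$$

We introduce an additional state $\xi\in\mathbb R^{N+2}$, which has free endpoints and does not enter the cost. For $x\in B(x_*(t),\epsilon)$ let

$$F_t(x,\xi)=\Big\{\big(g_t^j(x,c),\ \rho(t)(c-e_0),\ j\big):\ 0\le j\le J,\ c\in\Sigma,\ \phi_t^j(x,c)\in\Phi_t\Big\},$$

and let $F_t(x,\xi)$ be empty for other $x$. The graph of $F_t$ is closed. The multifunction is measurable, because $\Sigma$ is compact and $g^j_t$ and $d(\phi^j_t,\Phi_t)$ are measurable in $(t,x)$ and continuous in $c$.

The arc $(x_*,0)$ is a trajectory, with $j=0$ and $c=e_0$. If $(x,\xi)$ is any trajectory, then by [A4] there is, for almost every $t$, a point $u\in U_t$ with $f_t(x(t),u)=x'(t)$ and $\theta_t(x(t),u)\in\Phi_t$. By (F4) it can be chosen measurably. Thus $(x_*,0)$ is a local solution of the resulting problem $(P)$.

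We verify (2.1), with $\epsilon$ reduced to $\epsilon'=\min\{\epsilon,\delta^2/(16k)\}$. Let $x,\tilde x\in B(x_*(t),\epsilon')$, and let $(j,c)$ generate a velocity at $x$ within distance $R(t)$ of $(x_*'(t),0,0)$. The choice of $\rho$ forces $c_0\ge1-\delta/2$. Moreover,

$$|\theta_t(\tilde x,u_i^j(t))-\theta_t(x_*(t),u_i^j(t))|\le\delta/4,\qquad d(\phi^j_t(\tilde x,c),\Phi_t)\le k|x-\tilde x|\le\delta^2/8.$$

Lemma 2.2 provides $\tilde c\in\Sigma$ with $\phi_t^j(\tilde x,\tilde c)\in\Phi_t$ and $|\tilde c-c|_1\le(4k/\delta)|x-\tilde x|$. The velocity generated by $(j,\tilde c)$ at $\tilde x$ differs from the given one by at most

$$\Big[r(t)+\big((1+\epsilon)r(t)+\rho(t)\big)\frac{4k}{\delta}\Big]|x-\tilde x|.$$

The bracket is bounded by a constant multiple of $R(t)$, as required.

Theorem 2.1 now yields $\lambda_0$ and a costate $(p,q)$. Since $F$ does not depend on $\xi$, we have $q'=0$, and transversality gives $q\equiv0$. So (2.2) and (2.3) hold for $p$. The velocity $(f_t(x_*(t),u_0^j(t)),0,j)$ belongs to $F_t(x_*(t),0)$ and lies within distance $2r(t)+J<R(t)$ of $(x_*'(t),0,0)$. This gives (3.4).

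It remains to interpret the Euler inclusion. We fix $t$ and omit it. Because of the last velocity coordinate, only $j=0$ contributes to the graph of $F$ near the reference point. There, $c$ is an invertible affine function of the second velocity component. Consequently

$$p'\in\operatorname{co}\{\omega:(\omega,p,0)\in N^L_{\Psi^{-1}(Z)}(\bar z)\},\tag{3.5}$$

where

$$\Psi(x,v,c)=(v-g^0(x,c),\ \phi^0(x,c),\ c),\qquad Z=\{0\}\times\Phi\times\Sigma,\qquad\bar z=(x_*,x_*',e_0).$$

An element of $N^L_Z(\Psi(\bar z))$ has the form $\nu=(\mu,\lambda,\gamma)$, with $\lambda\in N^L_\Phi(\theta^*)$ and $\gamma_i\le\gamma_0$ for all $i$. Put $h_i(x)=H(x,u_i^0,\mu,\lambda)$. Then

$$\langle\nu,\Psi\rangle=\langle\mu,v\rangle+\langle\gamma,c\rangle-h_0(x)-\sum_i(c-e_0)_i\,h_i(x_*)-\sum_i(c-e_0)_i\big(h_i(x)-h_i(x_*)\big).$$

The last sum has Lipschitz constant $O(s)$ on the ball of radius $s$ about $\bar z$, so its strict derivative at $\bar z$ is zero. Therefore

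$$\partial_L\langle\nu,\Psi\rangle(\bar z)=\partial_L(-h_0)(x_*)\times\{\mu\}\times\{\gamma-(h_i(x_*))_i\}.\tag{3.6}$$

If this set contains $0$, then $\mu=0$ and $\gamma_i=h_i(x_*)$. Hence $\langle\lambda,\theta(x_*,u_i^0)-\theta^*\rangle\ge0$ for all $i$. By (2.4) at $z=\theta^*$ we get $\lambda=0$, and then $\gamma=0$.

So (F1) applies, and each vector $(\omega,p,0)$ in (3.5) belongs to a set (3.6). This means that $\mu=p$, that $h_i(x_*)\le h_0(x_*)$ for all $i$, and that $-\omega\in\partial_Ch_0(x_*)=D(p,\lambda)$. □

*Proof of Theorem 3.1.* Let $(u_0,\dots,u_N)$ be the frame in [A5], with its $r,k,\delta$.

*Step 1: test controls in the optimal cell.* Take an integer $K\ge1$ and an open ball $O\subset\mathbb R^{n+\kappa}$ with rational center and radius. Consider the pairs $(t,u)$ such that $u\in U_t[u_*(t)]$, $(f_t,\theta_t)(x_*(t),u)\in O$, and

$$\max\big\{|f_t(x_*(t),u)|,\ |\theta_t(x_*(t),u)-\theta^*_t|,\ k^f_t(u),\ k^\theta_t(u)\big\}\le K.$$

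By (F4) this set has a measurable selection over its projection. We extend the selection to $[a,b]$ by $u_*$, and enumerate the functions so obtained as $v_1,v_2,\dots$.

For almost every $t$, the points $(f_t,\theta_t)(x_*(t),v_i(t))$ are dense in $(f_t,\theta_t)(x_*(t),U_t[u_*(t)])$. By the observations following (2.4), the tuple $(u_0,\dots,u_N,v_1,\dots,v_J)$ is a frame for every $J$.

*Step 2: frames for the regular controls.* Take integers $K,N'\ge1$ and an open rational ball $O\subset\mathbb R^n$. Consider the set of $(t,w_0,\dots,w_{N'})$ for which $f_t(x_*(t),w_0)\in O$ and the three frame conditions hold at $t$, with $r(t),k,\delta$ replaced by $K,K,1/K$. This set is measurable by Lemma 2.3.

Choose a measurable selection over its projection. Off the projection use $(u_0,\dots,u_N)$, repeating entries to equalize the lengths. The result is a frame. We enumerate these frames as $(u_i^j)_i$, $j=1,2,\dots$, and claim that, for almost every $t$,

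$$u\text{ regular at }t\implies f_t(x_*(t),u)\in\operatorname{cl}\{f_t(x_*(t),u_0^j(t)):j\ge1\}.\tag{3.7}$$

Put $w_0=u$ and $y_0=\theta_t(x_*(t),u)$. The unit vectors of $N^L_{\Phi_t}(y_0)$ form a compact set. By regularity there are $w_1,\dots,w_{N'}\in U_t[u]$ such that the points $y_i=\theta_t(x_*(t),w_i)$ satisfy $\min_i\langle\lambda,y_i-y_0\rangle<0$ for all these unit vectors $\lambda$.

If $(y_i)$ were not $(1/K)$-covering for any $K$, there would be $z_K\to y_0$ in $\Phi_t$ and unit vectors $\lambda_K\in N^P_{\Phi_t}(z_K)$ with $\min_i\langle\lambda_K,y_i-z_K\rangle>-1/K$. A cluster point of $\lambda_K$ would contradict the choice of the $w_i$. So $(w_i)$ meets the frame conditions at $t$ for all large $K$. Letting $O$ shrink to $f_t(x_*(t),u)$ proves (3.7).

*Step 3: passage to the limit.* Suppose that $\lambda\in N^L_{\Phi_t}(\theta^*_t)$ satisfies the inequality in (3.1) at $u_0(t),\dots,u_N(t)$, with some vector $p$ in place of $p(t)$. Then (2.4) gives

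$$\delta|\lambda|\le\max_i\langle\lambda,\theta^*_t-\theta_t(x_*(t),u_i(t))\rangle\le\max_i\langle p,x_*'(t)-f_t(x_*(t),u_i(t))\rangle\le2r(t)|p|.\tag{3.8}$$

For each $J$, apply Lemma 3.3 to the frame $(u_0,\dots,u_N,v_1,\dots,v_J)$ together with the first $J$ frames of Step 2. Denote the result by $p_J,\lambda_{0,J}$. By (3.8) and (2.2),

$$|p_J'(t)|\le(1+2k/\delta)\,r(t)\quad\text{a.e.},$$

and this bound does not depend on $J$. Along a subsequence, $p_J$ converges uniformly to an arc $p$, $p_J'\to p'$ weakly in $L^1$, and $\lambda_{0,J}\to\lambda_0$. Conditions (2.2), (2.3) and (3.4) pass to the limit. With (3.7), this proves (c).

By Mazur's theorem, $p'(t)\in\bigcap_{J_0}\overline{\operatorname{co}}\{p_J'(t):J\ge J_0\}$ for almost every $t$. Since the sequence $p_J'(t)$ is bounded, this intersection is the convex hull of its cluster points.

Fix such a $t$, and let $\mathcal A_t$ be the generalized Jacobian of $(f_t,\theta_t)(\cdot,u_*(t))$ at $x_*(t)$. By (F2) and (F3),

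$$-p_J'(t)=\sum_{l=1}^{n+1}\alpha_{l,J}\,A_{l,J}^T\big(p_J(t),-\lambda_{l,J}\big),$$

where the $\alpha_{l,J}$ are convex weights, $A_{l,J}\in\mathcal A_t$, and the $\lambda_{l,J}$ are as in Lemma 3.3. All these quantities are bounded in $J$, by (3.8). Along any subsequence on which $p_J'(t)$ converges, we may assume that they converge too.

The limit of $\lambda_{l,J}$ lies in $N^L_{\Phi_t}(\theta^*_t)$ and satisfies the inequality in (3.1) at every $v_i(t)$. By the density in Step 1, it belongs to $\Lambda_t$. So every cluster point of $-p_J'(t)$ lies in the right side of (3.2). That set is convex, and (3.2) follows. In particular $\Lambda_t$ is nonempty. It is closed, and (3.8) gives the bound in (a).

*Step 4: reduction to $n$ multipliers.* The set

$$\bigcup_{\lambda\in\operatorname{co}\Lambda_t}D_t(p(t),\lambda)=\{A^T(p(t),-\lambda):A\in\mathcal A_t,\ \lambda\in\operatorname{co}\Lambda_t\}\subset\mathbb R^n$$

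is a continuous image of a convex set, and so is connected. By (3.2) and (F3), $-p'(t)$ is a convex combination of $n$ of its points. This is (3.3) for fixed $t$.

The multifunction $t\mapsto N^L_{\Phi_t}(\theta_t^*)$ is measurable [15, Theorem 14.26], and (3.1) reduces to countably many measurable inequalities by Step 1. Hence $\Lambda_t$ and $\operatorname{co}\Lambda_t$ are measurable. The graph of $(t,\lambda)\mapsto D_t(p(t),\lambda)$ is measurable as well, since the generalized directional derivative can be computed with rational points and steps. By (F4), the weights, multipliers and subgradients can be chosen measurably. Summability follows from (a). □

**Remark on the number of multipliers.** One might expect that a better choice of $p$ would always reduce (3.3) to one term. In general, not even one term can be removed.

**THEOREM 3.4.** *For every $n\ge2$ there is a problem $(Q)$ with state dimension $n$, $\kappa=n-1$ and $\Phi_t=\{0\}$, together with a local minimum $(x_*,u_*)$, having the following properties.*

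(i) *The set $U$ is fixed, compact and convex, $f$ is linear and independent of $t$, $\ell$ is linear, and the endpoints are free.*

(ii) *The function $\theta$ is measurable in $t$, uniformly Lipschitz in $x$ and affine in $u$, and $\theta_t(x_*(t),U)\supset B(0,1/2)$.*

(iii) *Suppose that $p,\lambda_0$ satisfy* (2.3)*, and that for almost every $t$*

$$-p'(t)\in\sum_{j=1}^{n-1}\alpha_j(t)D_t(p(t),\lambda^j(t)),$$

*where the $\alpha_j(t)$ are convex weights and each $\lambda^j(t)$ satisfies* (3.1) *on $U$. Then $\lambda_0=0$ and $p\equiv0$.*

This problem meets every hypothesis of [6, Theorem 3.1] except strict differentiability. For $n=2$, that theorem therefore fails for a single scalar Lipschitz equality.

*Proof. The data.* Let $[a,b]=[0,1]$, and put

$$\eta=1-\frac1{2n},\qquad M=4n(n+3).$$

In this proof $e_1,\dots,e_n$ is the canonical basis of $\mathbb R^n$, and $\mathbf 1=\sum_ie_i$. Let $P$ be the orthogonal projection onto $X=\mathbf 1^\perp$, which we identify isometrically with $\mathbb R^{n-1}$.

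Write $t=\sum_{l\ge1}d_l(t)M^{-l}$ in base $M$. For $\nu\ge1$, let $i_\nu(t)$ be the first of the digits $d_{\nu+1}(t),d_{\nu+2}(t),\dots$ that lies in $\{1,\dots,n\}$. On the null set where there is none, put $i_\nu(t)=1$. Define

$$\psi_t(s)=\int_0^s\chi_t(\sigma)\,d\sigma,\qquad\chi_t(\sigma)=\begin{cases}e_{i_\nu(t)}&\text{if }2^{-\nu}<\sigma\le2^{1-\nu},\ \nu\ge1,\\ \mathbf 1/n&\text{if }\sigma\notin(0,1].\end{cases}$$

The function $\psi_t$ is $1$-Lipschitz, and its components $\psi_t^i(s)$ have sum $s$.

The state is $x=(s,y)\in\mathbb R\times X$. The control is $u=(v,w)$, with $v$ in the unit ball of $X$ and $w\in[0,1]^n$. We minimize $s(1)-s(0)$ subject to

$$s'=\frac1n\Big(s+\sum_iw_i\Big)-\eta s,\qquad y'=v,\qquad\theta_t(x,u):=y+P(\psi_t(s)+w)=0.$$

Take $x_*=0$ and $u_*=0$. Properties (i) and (ii) hold; for the covering, note that $z=P(z+\mathbf 1/2)$ for $z\in X$.

*Optimality.* Let $(x,u)$ be admissible with $\|x\|_\infty\le1$. Then $|s'|\le2$ and $|y'|\le1$. The constraint says that $y_i+\psi^i_t(s)+w_i=(s+\sum_lw_l)/n$ for every $i$. Hence

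$$s'(t)\ge L_t(x(t)),\qquad\text{where }L_t(s,y):=\max_i\big(y_i+\psi_t^i(s)\big)-\eta s.$$

It suffices to prove that $\int_0^1L_t(x(t))\,dt\ge0$. The function $L_t$ is $1$-Lipschitz in each of $s$ and $y$. Bounding the maximum below by the mean gives

$$L_t(s,y)\ge(1/n-\eta)s\ge0\qquad\text{when }s\le0.\tag{3.9}$$

Call $[hM^{-\nu},(h+1)M^{-\nu}]\subset[0,1]$, with $h$ an integer, an interval of generation $\nu$. Let $I$ be such an interval, with $\nu\ge1$. Under normalized Lebesgue measure on $I$, the digits $d_{\nu+1},d_{\nu+2},\dots$ are independent and uniform. So $i_\nu$ is uniform on $\{1,\dots,n\}$. For $l>\nu$, the event $i_l\ne i_\nu$ requires one of $d_{\nu+1},\dots,d_l$ to lie in $\{1,\dots,n\}$, and thus has probability at most $(l-\nu)n/M$.

For fixed $y\in X$ and $s\in(2^{-\nu},2^{1-\nu}]$, taking $i=i_\nu(t)$ in the maximum gives

$$L_t(s,y)\ge y_{i_\nu(t)}+\frac s{2n}-\sum_{l>\nu,\ i_l(t)\ne i_\nu(t)}2^{-l}.$$

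The first term has mean zero on $I$, and $\sum_{l>\nu}(l-\nu)2^{-l}=2^{1-\nu}$. Therefore

$$\frac1{|I|}\int_IL_t(s,y)\,dt\ge2^{-\nu}\Big(\frac1{2n}-\frac{2n}M\Big)=\frac{6\cdot2^{-\nu}}M\ge3M^{-\nu}.\tag{3.10}$$

Now call an interval $I$ of generation $\nu\ge0$ *marked* if $\max_Is(\cdot)>2^{-\nu}$. The interval $[0,1]$ is not marked. The maximal marked intervals have disjoint interiors and cover $\{t:s(t)>0\}$.

Let $I$ be one of them, of generation $\nu\ge1$, and let $s(\cdot)$ attain its maximum over $I$ at $\tau$. The parent of $I$ is not marked, so $2^{-\nu}<s(\tau)\le2^{1-\nu}$. For $t\in I$ we have

$$|L_t(x(t))-L_t(x(\tau))|\le3|t-\tau|\le3M^{-\nu}.$$

Applying (3.10) at the point $x(\tau)$, we obtain $\int_IL_t(x(t))\,dt\ge0$. Outside the maximal marked intervals, the integrand is nonnegative by (3.9). Thus $(x_*,u_*)$ is a local minimum.

*The multipliers.* Let $p,\lambda_0,\alpha_j,\lambda^j$ be as in (iii), and write $p=(-\beta,q)\in\mathbb R\times X$. For $\lambda\in X$, put $\mu=\lambda+(\beta/n)\mathbf 1$. Then

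$$H_t(x,u,p,\lambda)=\eta\beta s-\langle\mu,\psi_t(s)\rangle-\langle\lambda,y\rangle+\langle q,v\rangle-\langle\mu,w\rangle.$$

Condition (3.1) gives $q\equiv0$ and $\mu^j\ge0$ componentwise. Hence $\beta=\sum_i\mu_i^j\ge0$.

The $y$-component of the adjoint inclusion now reads $\sum_j\alpha_j\lambda^j=0$, that is, $\sum_j\alpha_j\mu^j=(\beta/n)\mathbf 1$. All terms being nonnegative, $\alpha_j\mu_i^j\le\beta/n$ for all $i$ and $j$.

Every element of $\partial_C\langle\mu^j,\psi_t\rangle(0)$ is at most $\max_i\mu_i^j$. The $s$-component therefore gives

$$\beta'\ge\eta\beta-\sum_{j=1}^{n-1}\alpha_j\max_i\mu_i^j\ge\Big(\eta-\frac{n-1}n\Big)\beta=\frac\beta{2n}\quad\text{a.e.}$$

Transversality gives $\beta(0)=\beta(1)=\lambda_0$. Integrating, we find $\int_0^1\beta\le0$. So $\beta\equiv0$ and $\lambda_0=0$. □

**Remark on the limiting normal cone.** The assertion $\Lambda_t\ne\emptyset$ adds information even for smooth data. In this and the remaining examples, $n=1$, $[a,b]=[0,1]$, and we minimize $-x(1)$ with $x(0)=0$.

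Let $x'=u_1+u_2$, $U=\mathbb R^2$, $\theta=u$ and $\Phi=\{u\ge0:u_1u_2=0\}$. The zero process is not a local minimum. Since $N^C_\Phi(0)=\mathbb R^2$, it nevertheless satisfies the conclusions of [6], with $p=\lambda_0=1/2$ and $\lambda=(p,p)$. Theorem 3.1 rules it out: it forces the same values, and $(1/2,1/2)\notin N^L_\Phi(0)$.

**Remark on [A4] and the Weierstrass conditions.** Without a mixed constraint, one may take $\theta=0$, $\Phi_t=\mathbb R$ and $\pi_t(u)=u$. Then [A4] is automatic, [A5] asks only that $k_t^f(u_*(t))$ be summable, and every control is regular. Theorem 3.1 becomes the familiar nonsmooth maximum principle for nonconvex systems (see [5]).

In general, (3.1) does not extend beyond the optimal cell. Let $U=[-1,1]\times\{0,1\}$, $\pi=u_2$, $x'=u_1u_2$, $\theta=u_1$ and $\Phi=\{0\}$. The zero process is optimal, and $p$ is a positive constant. The inequality in (3.1) forces $\lambda=0$ on the cell $u_2=0$, whereas on the other cell it would force $\lambda=p$.

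Nor can regularity be omitted from (c), even with one cell. Let $U=[-1,1]$, $x'=u$, $\theta=u-x$ and $\Phi=\{0,1\}$. Wherever $x>0$ we must have $x'=x$, so $x$ never becomes positive, and the zero process is optimal. The necessary conditions give $\lambda=p=\lambda_0e^{1-t}>0$. The value $u=1$ is admissible at $x=0$, is not regular, and violates the inequality in (c).

**Tangential covering conditions.** We finish with criteria for [A5]. Given a summable function $r$ and a constant $k\ge1$, put

$$V_t=\{u\in U_t[u_*(t)]:\ |f_t(x_*(t),u)|\le r(t),\ k_t^f(u)\le r(t),\ k_t^\theta(u)\le k\},$$

$$W_t=\{u\in V_t:\ |\theta_t(x_*(t),u)-\theta^*_t|\le k\}.$$

**THEOREM 3.5.** *Assume* [A1]–[A4]*, and suppose that $u_*(t)\in V_t$ a.e. Then* [A5]*, and with it Theorem 3.1, holds under either of the following conditions, where $\delta_0\in(0,1]$ is a constant.*

**[T]** *For almost every $t$ and every $z\in\Phi_t\cap B(\theta_t^*,\delta_0)$,*
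$$\theta_t(x_*(t),W_t)-\overline{\operatorname{co}}\,T^B_{\Phi_t}(z)\supset B(\theta_t^*,\delta_0).$$

**[R]** *For almost every $t$, the set $\Phi_t$ is convex and $\theta_t(x_*(t),V_t)-\Phi_t\supset B(0,\delta_0)$.*

Condition [R] is a uniform version of Robinson's regularity condition [14].

*Proof.* Assume [T]. Let $\mu_1,\dots,\mu_N$ be a $\delta_0/(8k)$-net of the unit sphere in $\mathbb R^\kappa$. By (F4), choose measurably $u_i(t)\in W_t$ with

$$\langle\mu_i,\theta_t(x_*(t),u_i(t))-\theta^*_t\rangle\le-7\delta_0/8$$

whenever such a point exists, and set $u_i(t)=u_*(t)$ otherwise. Let $u_0=u_*$, $y_i=\theta_t(x_*(t),u_i(t))$ and $\delta=\delta_0/(4+4k)$.

Let $z\in\Phi_t$ satisfy $d(z,Y^\delta)<\delta$, so that $|z-\theta^*_t|<\delta_0/4$. Let $\lambda\in N^P_{\Phi_t}(z)$ be a unit vector. By [T],

$$\theta^*_t-\delta_0\lambda=\theta_t(x_*(t),u)-\tau$$

for some $u\in W_t$ and some $\tau$ with $\langle\lambda,\tau\rangle\le0$. Hence $\langle\lambda,\theta_t(x_*(t),u)-\theta_t^*\rangle\le-\delta_0$.

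Choose $i$ with $|\mu_i-\lambda|\le\delta_0/(8k)$. Then $u$ was a candidate for $u_i(t)$. It follows that $\langle\lambda,y_i-\theta^*_t\rangle\le-3\delta_0/4$, and so $\langle\lambda,y_i-z\rangle\le-\delta_0/2\le-\delta$. This is (2.4).

Assume [R], and let $e_1,\dots,e_\kappa$ be the canonical basis of $\mathbb R^\kappa$. Choose measurably $u_i^\pm(t)\in V_t$ such that $y_i^\pm=\theta_t(x_*(t),u_i^\pm(t))$ lies in $\Phi_t\pm\delta_0e_i$. For any $z\in\Phi_t$ and $\lambda\in N^P_{\Phi_t}(z)$, convexity gives $\langle\lambda,y_i^\pm-z\rangle\le\pm\delta_0\lambda_i$. So $u_*$ and the $u_i^\pm$ form a frame with $\delta=\delta_0/\sqrt\kappa$. □

In [6], $k^f_t(u)$ has a summable bound and $k^\theta_t(u)$ has a constant bound, both uniform in $u$. After $r$ and $k$ are enlarged, the covering hypothesis of [6, Theorem 3.1] gives [T] with the tangent cone replaced by $\{0\}$. In [6, Theorem 3.2], $\Phi_t$ is a convex cone, and the hypothesis gives $\theta_t(x_*(t),V_t)-\Phi_t\supset B(\theta^*_t,\delta_0)$. This implies [R], because $\theta_t^*+\Phi_t\subset\Phi_t$. Both theorems therefore follow from Corollary 3.2, and for $n=1$ both remain true without strict differentiability.

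It is not enough to impose [T] at the single point $z=\theta_t^*$. Take $x'=u\in[-1,1]$, $\theta_t=x+t-1$ and $\Phi=(-\infty,0]$. Every admissible arc has $x(1)\le0$, so the zero process is optimal. For $t<1$ the tangent cone at $\theta_t^*$ is all of $\mathbb R$, and the only normal is $\lambda=0$. The adjoint inclusion and transversality would then give $p\equiv\lambda_0$, while (3.1) would give $p=0$, contrary to nontriviality.
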